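\documentclass{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\operatorname{MSE}_H}
\title{Sensitivity of the EM Algorithm to Small Perturbations and Its Consequences for Superiorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far perturbations of a given total size can move the images produced by the expectation maximization (EM) algorithm of emission tomography.
We first prove that, for each fixed problem, the displacement is at most proportional to the total size of the perturbations, uniformly in the number of iterations.
The estimate covers superiorization steps, errors in the data and changes of the initial image. It needs neither uniqueness of the solution nor strict complementarity.
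Secondly, we prove that no such estimate, with any modulus of continuity, holds uniformly over system matrices.
For every small $\epsilon$ there is a system with $O(\log\log(1/\epsilon))$ pixels and a nearly uniform true image which EM recovers exactly from the uniform initial image.
After random noise of size $\epsilon$ is put on that initial image, with high probability the mean square error of the limit exceeds a constant independent of $\epsilon$.
Furthermore, we show that this instability is impossible if the pixel values stay in a fixed positive range during the iteration.
\end{abstract}

\section{Introduction}
Emission tomography estimates the distribution of a radioactive tracer from photon counts recorded outside the body. After discretization, one has to find a nonnegative approximate solution of
\begin{equation}
Ax=b,\label{sys}
\end{equation}
where the nonnegative matrix $A\in\mathbb{R}^{M\times N}$ describes the scanner, $x$ is the image and $b$ contains the counts.
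The EM algorithm \cite{SV,VSK,CT} does this by minimizing the Kullback--Leibler (K-L) distance between $b$ and $Ax$.
When there are few projections, the minimizer need not be unique, and the image obtained depends on where the iteration starts.

Superiorization \cite{BDHK,CDH} exploits this freedom. Before each iteration, the image is moved by a small step $\beta_kv^k$ which lowers a secondary objective such as the total variation (TV).
Luo and Zhou \cite{LZ} gave conditions for the convergence of EM under such steps and applied the method to single-photon emission computed tomography (SPECT).
Two of their observations motivate this paper.
Firstly, they interpret $\beta_k$ as a regularization strength. They explain the closeness of their first algorithm to the classic EM algorithm by the rapid decay of $\beta_k$.
Secondly, their third experiment shows that the classic EM image changes considerably when the uniform initial image is replaced by a random one.
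Both observations lead to a question which is separate from that of convergence:
\begin{quote}
Must perturbations of small total size have a small effect on the EM reconstruction, however long the iteration runs?
\end{quote}

For the algebraic reconstruction technique (ART), the answer is immediate. Its operators are nonexpansive, so the displacement never exceeds $\sum_k\beta_k\|v^k\|$; see the proof of Lemma 6 in \cite{CL}.
For the simultaneous multiplicative ART (SMART), the limit is a K-L projection of the initial image \cite{Byrne93}, which again gives a bound independent of $A$ (remark \ref{smart}).
Neither argument applies to EM, and Byrne has raised the problem of how its limit depends on the initial image \cite{Byrne05}.

The earlier results for EM known to us are of two kinds.
The first kind concerns convergence under perturbations. Besides \cite{LZ}, the authors of \cite{JCJ} treated scaled gradient methods for strongly convex objectives, assuming that the scaled and plain gradients differ by a summable sequence. The authors of \cite{HZM} treated variants of EM with diminishing relaxation, and remarked that summable perturbations might have little influence. These results do not compare the perturbed sequence with the unperturbed one.
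The second kind concerns a fixed number of iterations or a stopping rule. It includes the linearized noise recursion of \cite{BWT} and the stability results of \cite{REI}.
To our knowledge, no Lipschitz estimate valid for all iterations on a general problem has been given, and uniformity with respect to $A$ has not been considered.

In section \ref{stab}, we show that the answer is yes for every fixed problem, with a linear estimate (theorem \ref{ThLip}).
In section \ref{inst}, we show that the answer is no over the class of all systems, even for exact data and nearly uniform images (theorem \ref{ThBut}). The constant in the linear estimate can be doubly exponential in the number of pixels.
We also give a condition on the iterates which restores a bound independent of $A$ (theorem \ref{ThLog}).
Section \ref{sup} applies these results to superiorization, and section \ref{disc} discusses what remains open.

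\section{Perturbation Stability of EM Iteration}\label{stab}
We begin with notation. Throughout, $A\geq0$ has no zero row or column, and $b>0$. The norm $\|\cdot\|$ is Euclidean, $^t$ denotes the transpose, and $\one$ is the vector of ones. Put
\[
H_j=\sum_ia_{ij},\qquad r_i(x)=\frac{b_i}{(Ax)_i},\qquad f_j(x)=\frac1{H_j}\sum_ia_{ij}r_i(x).
\]
The EM operator is $P_j(x)=x_jf_j(x)$. With $\psi(t)=t-1-\ln t\geq0$, let
\[
I_A^b(x)=\sum_ib_i\,\psi\Big(\frac{(Ax)_i}{b_i}\Big),\qquad
I_H(x,y)=\sum_jH_j\Big(x_j\ln\frac{x_j}{y_j}-x_j+y_j\Big).
\]
Denote by $I_{\min}$ the minimum of $I_A^b$ over $x\geq0$, and by $E$ the set of minimizers. By strict convexity of $\psi$, the vector $Ax$ is constant on $E$. The Kuhn--Tucker conditions at $x\in E$ state that $f_j(x)\leq1$, with equality if $x_j>0$.

The following facts are classical \cite{VSK,CT}; see also section 2 of \cite{LZ}.
\begin{Theorem}\label{ThCl}
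For every $x>0$, the following propositions hold:
\begin{enumerate}
\item $P(x)>0$ and $\sum_jH_jP_j(x)=\sum_ib_i$.
\item $I_H(P(x),x)\leq I_A^b(x)-I_A^b(P(x))$.
\item $I_A^b(x)-I_{\min}\leq I_H(x^*,x)-I_H(x^*,P(x))$ for every $x^*\in E$.
\item The iterates $P^k(x)$ converge to a point $P^\infty(x)\in E$.
\end{enumerate}
\end{Theorem}
For $x^k=P^k(x^0)$ and $x^*\in E$, summation gives the known bounds (cf.\ \cite{Zhao})
\begin{equation}
\sum_{l\geq k}\big(I_A^b(x^l)-I_{\min}\big)\leq I_H(x^*,x^k),\qquad
I_A^b(x^k)-I_{\min}\leq\frac{I_H(x^*,x^0)}{k+1}.\label{rate}
\end{equation}
To follow the motion along the null space of $A$, we use
\[
\Lambda_u(x)=\sum_jH_ju_j\ln x_j.
\]
SMART conserves $\Lambda_u$ when $Au=0$. For EM there is a defect of second order.
\begin{Lemma}\label{LemNull}
For $x>0$ and $u\in\mathbb{R}^N$,
\begin{equation}
\Lambda_u(P(x))-\Lambda_u(x)=\sum_i(Au)_i\,(r_i(x)-1)-\sum_jH_ju_j\psi(f_j(x)).\label{defect}
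\end{equation}
If $x_j$ and $P_j(x)$ lie in $[1/R,R]$ for all $j$ in a set $J$, then
\begin{equation}
\sum_{j\in J}H_j\psi(f_j(x))\leq C_R\big[I_A^b(x)-I_A^b(P(x))\big],\label{defect2}
\end{equation}
where $C_R$ depends only on $R$.
\end{Lemma}
{\bf Proof:} For (\ref{defect}), write $\ln f_j=f_j-1-\psi(f_j)$ and use $H_j(f_j-1)=\sum_ia_{ij}(r_i-1)$.
The $j$th term of $I_H(P(x),x)$ is $H_jx_j(f_j\ln f_j-f_j+1)\geq0$. The functions $t\ln t-t+1$ and $\psi(t)$ are comparable on $[R^{-2},R^2]$, so (\ref{defect2}) follows from proposition 2 of theorem \ref{ThCl}. \hfill$\square$

\begin{Theorem}\label{ThLip}
Given $A$, $b$ and $\bar x^0>0$, let $\bar x^k=P^k(\bar x^0)$, and let $J_k$ be the Jacobian of $P$ at $\bar x^k$. There is a constant $C$, depending only on $A$, $b$ and $\bar x^0$, such that the following propositions hold:
\begin{enumerate}
\item $\|J_lJ_{l-1}\cdots J_k\|\leq C$ for all $l\geq k\geq0$.
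\item Let $\tilde P$ be the EM operator for any data $\tilde b>0$. Suppose that
\begin{equation}
x^{k+1}=\tilde P(y^k),\qquad y^k=x^k+\beta_kv^k>0,\qquad\beta_k\geq0.\label{pert}
\end{equation}
Then
\begin{equation}
\sup_{k\geq0}\|x^k-\bar x^k\|\leq C\Big(\|x^0-\bar x^0\|+\|\tilde b-b\|+\sum_{k=0}^\infty\beta_k\|v^k\|\Big).\label{lip}
\end{equation}
\end{enumerate}
\end{Theorem}

We first explain the difficulty. Let $\hat x=P^\infty(\bar x^0)$, and divide the pixels into
\[
S=\{j:\hat x_j>0\},\quad Z=\{j:f_j(\hat x)<1\},\quad D=\{j:\hat x_j=0,\ f_j(\hat x)=1\}.
\]
The Jacobian at $\hat x$ has the eigenvalue $1$ whenever $E$ is not a single point or $D\neq\emptyset$, so errors need not die out. Moreover, a perturbation may be much larger than the current value of a vanishing pixel. For perturbations of total size $\epsilon$, we use the linearized iteration for about $1/\epsilon$ steps and a Lyapunov function afterwards.

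\medskip\noindent
{\bf Proof:} After rescaling the pixels, we may assume $H_j=1$. All constants below depend only on $A$, $b$ and $\bar x^0$. A subscript $S$ or $D$ selects the corresponding entries or columns.
\begin{enumerate}
\item {\bf One iteration near $\hat x$.}
Let $p=A\hat x$, $d=\|\tilde b-b\|$ and $G=\diag(\sqrt{b_i}/p_i)A$, with columns $g_j$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{g_j:j\in S\}$.

For $x\geq0$ with $Ax>0$, the Cauchy--Schwarz inequality in each row gives
\begin{equation}
\sum_i\frac{b_i}{(Ax)_i^2}\Big(\sum_ja_{ij}x_j\xi_j\Big)^2\leq\sum_jx_jf_j(x)\xi_j^2.\label{cs}
\end{equation}
This is the usual comparison of observed and complete information \cite{DLR}. At $x=\hat x$, it shows that the eigenvalues of $L=\sum_{j\in S}\hat x_jg_jg_j^t$ on $V$ lie in $(0,1]$.

Let $Q$ be the Gram matrix of the vectors $(I-\Pi)g_j$, $j\in D$. We claim that $\zeta^tQ\zeta>0$ for every nonzero $\zeta\geq0$ supported on $D$. Otherwise $A\zeta=Au$ for some $u$ supported on $S$, and $\hat x+t(\zeta-u)\in E$ for small $t>0$. But every $x^*\in E$ vanishes outside $S$, because $I_H(x^*,\bar x^k)$ is bounded. This proves the claim.

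We can therefore fix $\lambda\in(0,1/2]$ such that
\[
\|(I-L)|_V\|\leq1-2\lambda,\quad f_j(\hat x)\leq1-2\lambda\ \ (j\in Z),\quad
\zeta^tQ\zeta\geq2\lambda\Big(\sum_j\zeta_j\Big)^2\ \ (\zeta\geq0).
\]
Now let $x>0$, and suppose that $\varrho=\|x-\hat x\|+d$ is small. Define
\[
\sigma_i(x)=\frac{p_i}{\sqrt{b_i}}\Big(\frac{b_i}{p_i}-\frac{\tilde b_i}{(Ax)_i}\Big),\quad
s=\|\Pi\sigma\|,\quad z=\sum_{j\in D}x_j,\quad w=\sum_{j\in Z}x_j.
\]
The multipliers of $\tilde P$ are $\tilde f_j(x)=f_j(\hat x)-g_j^t\sigma(x)$. With $\rho=G(x-\hat x)$, we have
\[
\sigma=\rho+O(\|\rho\|^2+d),\qquad (I-\Pi)\rho=(I-\Pi)G_Dx_D+O(w).
\]
It follows that
\begin{equation}
\|\rho\|\leq C(s+z+w+d),\label{res}
\end{equation}
and then that
\begin{equation}
\begin{aligned}
\tilde f_j&=1-g_j^t\Pi\sigma&&(j\in S),\\
\tilde f_j&=1-(Qx_D)_j+O(s+w+d+z^2)&&(j\in D).
\end{aligned}\label{mult}
\end{equation}
Let a superscript $+$ denote values at $x^+=\tilde P(x)$. The definition of $\sigma$ gives $\sigma^+-\sigma=(I+O(\varrho))G(x^+-x)$. Inserting (\ref{mult}), we obtain
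\[
\Pi\sigma^+=(I-L)\Pi\sigma+O(\varrho s+z^2+zd+w).
\]
Hence, for small $\varrho$ and some constant $C_1$,
\begin{equation}
\begin{aligned}
s^+&\leq(1-\lambda)s+C_1(z^2+zd+w),\\
z^+&\leq z-\lambda z^2+C_1z(s+w+d),\\
w^+&\leq(1-\lambda)w.
\end{aligned}\label{szw}
\end{equation}
Put $U=s+K(z+w)$ with $K=(C_1+2)/\lambda$. When $KC_1z\leq\lambda/2$, these inequalities give
\[
U^+-U\leq-\tfrac\lambda2s-2z^2-w+C_1(1+K)zd\leq-cU^2+Cd^2
\]
with $c>0$. Thus, for $x>0$ in a fixed ball $\mathcal B$ about $\hat x$ and for small $d$,
\begin{equation}
U^+\leq\max\{U,\,Cd\}.\label{lyap}
\end{equation}

\item {\bf The classic sequence.} We prove that
\begin{equation}
\begin{gathered}
\|\bar x^{k+1}-\bar x^k\|=O(k^{-2}),\qquad\|\bar x^k-\hat x\|=O(k^{-1}),\\
\max_jf_j(\bar x^k)\leq1+O(k^{-2}).
\end{gathered}\label{asym}
\end{equation}
Apply (\ref{szw}) with $d=0$. If $D=\emptyset$, then $s_k$ and $w_k$ decay geometrically and (\ref{asym}) follows.

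Otherwise $z_k>0$ and $z_{k+1}/z_k\to1$. Dividing the third and first inequalities of (\ref{szw}) by $z_{k+1}^2$ shows that $w_k$ and $s_k$ are $O(z_k^2)$. Hence $z_{k+1}\leq z_k-\lambda z_k^2/2$ for large $k$, so $z_k=O(1/k)$. By (\ref{mult}), this proves (\ref{asym}) except for the upper bound on $f_j$ with $j\in D$.

The vectors $\omega^k=k\bar x_D^k$ are bounded, and
\[
\frac{\omega_j^{k+1}}{\omega_j^k}=1+\frac{1-(Q\omega^k)_j}{k}+O(k^{-2}).
\]
By step 1, the function $\frac12\omega^tQ\omega-\sum_j\omega_j$ has a minimizer $\omega^*$ on $\omega\geq0$. It satisfies $Q\omega^*\geq\one$ and $(\omega^*)^t(Q\omega^*-\one)=0$. We use Volterra's Lyapunov function \cite{HS},
\[
\Omega_k=\sum_{j\in D}(\omega_j^k-\omega_j^*\ln\omega_j^k),
\]
which is bounded below. With $a_k=(\omega^k-\omega^*)^tQ(\omega^k-\omega^*)\geq0$,
\[
\Omega_{k+1}-\Omega_k=\frac{(\omega^k-\omega^*)^t(\one-Q\omega^k)}k+O(k^{-2})\leq-\frac{a_k}k+O(k^{-2}).
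\]
So $\sum a_k/k<\infty$. Since $|a_{k+1}-a_k|=O(1/k)$, this forces $a_k\to0$. Therefore $Q\omega^k\to Q\omega^*\geq\one$, and $f_j(\bar x^k)<1$ for $j\in D$ and all large $k$.

\item {\bf Proof of proposition 1.}
Let $X_k$, $F_k$ and $W_k$ be the diagonal matrices with entries $\bar x_j^k$, $f_j(\bar x^k)$ and $b_i/(A\bar x^k)_i^2$. Then $J_k=F_k-X_kA^tW_kA$. For a sequence $c$, write $\|c\|_{BV}=\sup_k\|c^k\|+\sum_k\|c^{k+1}-c^k\|$. We prove more generally that the solution of
\begin{equation}
\eta^{k+1}=J_k\eta^k+X_kA^tW_kc^k\qquad(k\geq k_0)\label{lin}
\end{equation}
satisfies, with $C$ independent of $k_0$,
\begin{equation}
\sup_{k\geq k_0}\|\eta^k\|\leq C\big(\|\eta^{k_0}\|+\|c\|_{BV}\big).\label{linb}
\end{equation}

By (\ref{asym}), the positive sequences $\bar x_j^k/\bar x_j^{k_0}$, $k\geq k_0$, are bounded and their increases are summable, uniformly in $k_0$. So $\zeta^k=X_kX_{k_0}^{-1}\eta^{k_0}$ has $\|\zeta\|_{BV}\leq C\|\eta^{k_0}\|$. Since $\zeta^{k+1}=F_k\zeta^k$, the difference $\eta-\zeta$ solves (\ref{lin}) with $c-A\zeta$ in place of $c$. We may thus assume $\eta^{k_0}=0$ and $\|c\|_{BV}\leq1$.

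{\it Pixels outside $S$.} Put $\|\eta\|_k^2=\sum_j\eta_j^2/\bar x_j^k$. We have
\[
X_{k+1}^{-1}J_kX_k=I-F_k^{-1}A^tW_kAX_k.
\]
This operator is self-adjoint for the inner product with weights $\bar x^{k+1}_j$, and its spectrum lies in $[0,1]$ by (\ref{cs}). Hence
\begin{equation}
\|J_k\eta\|_{k+1}^2\leq\max_jf_j(\bar x^k)\,\|\eta\|_k^2.\label{fisher}
\end{equation}
Fix columns of $A_S$ which form a basis of its range. Let $\pi^k$, supported on these columns, solve $A_S^tW_k(A\pi^k-c^k)=0$. By (\ref{asym}), $W_k$ has bounded variation and a positive definite limit, so $\|\pi\|_{BV}\leq C$. For $\mu^k=\eta^k-\pi^k$,
\[
\mu^{k+1}=J_k\mu^k+(F_k\pi^k-\pi^{k+1})-X_kA^tW_k(A\pi^k-c^k).
\]
The second term is supported on $S$, and its norms $\|\cdot\|_{k+1}$ have a bounded sum. The third term vanishes on $S$, so its norm is at most $C(\sum_{j\notin S}\bar x_j^k)^{1/2}\leq C(k+1)^{-1/2}$. By (\ref{fisher}) and (\ref{asym}), we get $\|\mu^k\|_k\leq C(k+1)^{1/2}$. Consequently
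\[
|\eta_j^k|\leq(\bar x_j^k)^{1/2}\|\mu^k\|_k\leq C\qquad(j\notin S).
\]

{\it Pixels in $S$.} Let $\Pi_0$ be the orthogonal projection onto $\ker A_S$. For every $x_S>0$, the linear map
\begin{equation}
\eta_S\longmapsto\big(G_S\eta_S,\ \Pi_0(\eta_j/x_j)_{j\in S}\big)\label{chart}
\end{equation}
is injective, because an element of its kernel satisfies $\sum_{j\in S}\eta_j^2/x_j=0$. Let $(\tau^k,\theta^k)$ be the image of $\eta_S^k$ for $x=\bar x^k$. By compactness, $\|\eta_S^k\|\leq C(\|\tau^k\|+\|\theta^k\|)$.

We have $\Pi_0A_S^t=0$, and $f_j(\bar x^k)=1+O(k^{-2})$ on $S$. Since the remaining entries of $\eta^k$ are bounded, (\ref{lin}) gives
\begin{align*}
\theta^{k+1}&=\theta^k+O\big(k^{-2}(1+\|\tau^k\|)\big),\\
\tau^{k+1}&=(I-L+o(1))\tau^k+O\big(1+k^{-2}\|\theta^k\|\big).
\end{align*}
As $\tau^k\in V$, the first term of the last line has norm at most $(1-\lambda)\|\tau^k\|$ beyond a fixed index. For a large constant $C_2$, the quantity $\max\{\|\tau^k\|,\|\theta^k\|,C_2\}$ then grows by at most a factor $1+O(k^{-2})$ per step. The finitely many earlier steps cost a constant factor. This proves (\ref{linb}), and $c=0$ gives proposition 1.

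\item {\bf Proof of proposition 2.}
Let $\epsilon$ be the quantity in parentheses in (\ref{lip}). For $k\geq1$ we have $\|x^k\|\leq\sum_i\tilde b_i\leq C(1+\epsilon)$. It therefore suffices to treat small $\epsilon>0$.

{\it Early iterations.} The map $(y,\tilde b)\mapsto\tilde P(y)$ is smooth near the closure of $\{(\bar x^k,b)\}$, since $Ay>0$ there. For $\Delta^k=x^k-\bar x^k$, Taylor's formula gives, while $\Delta^k$ is small,
\[
\Delta^{k+1}=J_k(\Delta^k+\beta_kv^k)+X_kA^tW_kc^k+O\big((\|\Delta^k\|+\epsilon)^2\big).
\]
Here $c_i^k=(A\bar x^k)_i(\tilde b_i-b_i)/b_i$, so $\|c\|_{BV}\leq C\epsilon$. By (\ref{linb}) and superposition,
\[
\|\Delta^k\|\leq C_3\epsilon+C_3\sum_{l<k}(\|\Delta^l\|+\epsilon)^2.
\]
Induction yields $\|\Delta^k\|\leq2C_3\epsilon$ for $k\leq T=\lfloor(2C_3+1)^{-2}\epsilon^{-1}\rfloor$.

{\it Late iterations.} By (\ref{asym}), $\|\bar x^k-\hat x\|\leq C\epsilon$ for $k\geq T$, and so $\|x^T-\hat x\|\leq C\epsilon$. Suppose that $x^T,y^T,\dots,y^{k-1},x^k$ lie in $\mathcal B$. The function $U$ is Lipschitz on $\mathcal B$, so (\ref{lyap}) gives $U(x^k)\leq C\epsilon$. By (\ref{res}),
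\begin{equation}
\|A(x^k-\hat x)\|+\sum_{j\notin S}x_j^k\leq C\epsilon.\label{late}
\end{equation}
Let $u\in\ker A_S$ be a unit vector, extended by zero. Lemma \ref{LemNull} for the data $\tilde b$ gives
\begin{align*}
|\Lambda_u(x^k)-\Lambda_u(x^T)|
&\leq C\epsilon+C\sum_{l=T}^{k-1}\big[I_A^{\tilde b}(y^l)-I_A^{\tilde b}(x^{l+1})\big]\\
&\leq C\epsilon+C\big|I_A^{\tilde b}(x^T)-I_A^{\tilde b}(x^k)\big|\leq C\epsilon.
\end{align*}
Here we used (\ref{late}) and the fact that $I_A^{\tilde b}$ is a Lipschitz function of $Ax$ on $\mathcal B$.

The derivative of $x_S\mapsto(G_Sx_S,\Pi_0\ln x_S)$ at $\hat x_S$ is the injective map (\ref{chart}). If $\mathcal B$ was chosen small enough, it follows that $\|x^k-\hat x\|\leq C_4\epsilon$, with $C_4$ independent of $k$. For small $\epsilon$, the points $y^k$ and $x^{k+1}$ then lie in $\mathcal B$ as well. By induction the bound holds for all $k\geq T$, which proves (\ref{lip}). \hfill$\square$
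\end{enumerate}

\section{Instability of EM Iteration over System Matrices}\label{inst}
To compare images across different systems, we use
\[
\MSE(x,y)=\frac{\sum_jH_j(x_j-y_j)^2}{\sum_jH_j}.
\]
The weights ensure that pixels which the scanner hardly sees cannot produce a large error by a bounded change of their values.

\begin{Theorem}\label{ThBut}
For every $\delta\in(0,1/4]$ there are $c_\delta,\epsilon_\delta>0$ with the following property. For each $\epsilon\in(0,\epsilon_\delta)$, there are a nonnegative rational matrix $A$ with
\[
N\leq8\log_2\log_2(1/\epsilon)+26
\]
columns and an image $x^*$ with $|x_j^*-1|\leq2\delta$ such that, for $b=Ax^*$, the following propositions hold:
\begin{enumerate}
\item $P^\infty(\one)=x^*$.
\item If $x_j^0=e^{\xi_j}$, where $\max_j|\xi_j|\leq\epsilon$ and $|\xi_1-\xi_2-\xi_3+\xi_4|\geq\epsilon^{3/2}$, then
\begin{equation}
\MSE(P^\infty(x^0),x^*)\geq c_\delta.\label{but}
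\end{equation}
\item If the $\xi_j$ are independent and uniform on $[-\epsilon,\epsilon]$, then (\ref{but}) holds with probability at least $1-\sqrt\epsilon$.
\end{enumerate}
\end{Theorem}

The system has two mirror-image halves and is built in stages, each much slower than the preceding one. In each stage, four pixels of very low sensitivity are driven towards zero for a very long time. The defect in (\ref{defect}) accumulates on them and records the asymmetry between the two halves. Weak rows then bring these pixels back, with the asymmetry stored in the null space. Roughly speaking, a stored asymmetry of size $\kappa$ becomes one of size $\sqrt\kappa$ in the next stage.

Until the end of the construction, the true image is $\one$, so that $b=A\one$. Suppose that $I_H(\one,x^0)\leq C_0$, and that $H_j\geq h_0>0$ for $j\in J$. Since $I_H(\one,x)=\sum_jH_j\psi(x_j)$, theorem \ref{ThCl}, (\ref{rate}) and (\ref{defect2}) give
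\begin{equation}
\begin{gathered}
C^{-1}\leq x_j^k\leq C\quad(j\in J),\qquad I_A^b(x^k)\leq\frac C{k+1},\\
\sum_{l\geq k}\sum_{j\in J}H_j\psi(f_j(x^l))\leq\frac C{k+1},
\end{gathered}\label{unif}
\end{equation}
where $C$ depends only on $C_0$ and $h_0$.

\begin{Lemma}\label{LemWeak}
Let $A_\eta$, $0<\eta\leq1$, be obtained from $A_0$ by appending fixed nonzero nonnegative rows multiplied by $\eta$. Suppose that $A_\eta n=0$ for all $\eta$. Then $\Lambda_n(P^\infty(x^0))$, computed for $A_\eta$ and the data $A_\eta\one$, is continuous in $(\eta,x^0)\in[0,1]\times(0,\infty)^N$.
\end{Lemma}
{\bf Proof:} The ratio $r_i(x)$ of an appended row does not depend on $\eta$. So $\Lambda_n(x^k)$ is continuous for each $k$. By (\ref{defect}) and (\ref{unif}), it converges locally uniformly as $k\to\infty$. \hfill$\square$

\medskip
Call a nonzero $n\in\ker A$ a {\it switch} if its entries lie in $\{0,\pm1\}$ and every vector of $\ker A$ is proportional to $n$ on the support of $n$. Its {\it weight} is
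\[
h=\sum_{n_j=1}H_j=\sum_{n_j=-1}H_j.
\]
On the support of $n$, every positive solution of $Ax=A\one$ has the form
\begin{equation}
x_j=1+\theta n_j,\qquad\theta=\tanh\frac{\Lambda_n(x)}{2h}.\label{switch}
\end{equation}

We now describe the stages. We use the same letter for a pixel and its value, and we write rows as linear forms. The construction begins with two output pixels $o_+,o_-$ and the single row $o_++o_-$, called row $0$. Put $\gamma=\delta/10$.

A stage has parameters $w\in(0,1]$, $c\in[0,\gamma]$ and $m,\eta>0$. Put $\alpha=1-2\gamma-c$. The stage adds the eight pixels $g_s,\bar g_s,p_s,t_s$, where $s=\pm$. It adds the term $\gamma m(t_++t_-)$ to row $0$, and it appends the rows
\begin{align}
&w(g_s+\bar g_s),\label{rowg}\\
&m(\alpha g_s+\gamma p_s+\gamma t_s+c\,t_s^{\rm old}),\label{rowm}\\
&\eta(p_++t_+),\qquad\eta(p_-+t_-),\qquad\eta(t_++t_-).\label{rowl}
\end{align}
Here $t_\pm^{\rm old}$ are the pixels $t_\pm$ of the preceding stage; in the first stage, $c=0$.

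Let $n'$ equal $1$ on $t_+,p_-$, equal $-1$ on $t_-,p_+$, and vanish elsewhere. It is annihilated by every row of the enlarged system. By (\ref{rowl}) it is a switch, and its weight is $3\gamma m+3\eta$. We denote the switch of the preceding stage by $n$ and its weight by $h$.

The {\it base image} has $g_s=1+\delta$ and $\bar g_s=1-\delta$ in every stage, and all other pixels equal to $1$. For an initial image $x^0$, put $y_s=\ln(g_s^0/\bar g_s^0)$. Let $\Lambda^{\rm old}$ be the value of $\Lambda_n$ at the EM limit of the system without the new stage, started from the corresponding part of $x^0$.

\begin{Lemma}\label{LemAmp}
Let $a=\delta^2/400$ and $\epsilon\leq\delta/20$. Let $\mathcal X$ be a compact set of initial images which differ from the base image by factors in $[e^{-\epsilon},e^\epsilon]$. Suppose that, for some $c'>0$, one of the following conditions holds throughout $\mathcal X$:
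\begin{enumerate}
\item[(a)] $c=0$ and $y_+-y_-\geq c'$;
\item[(b)] $c=c'$, $|y_+-y_-|\leq\delta c/32$ and $\Lambda^{\rm old}\geq\max\{24wc^2,4h\}$.
\end{enumerate}
Then, for all sufficiently small $m$, and then all sufficiently small $\eta$,
\[
\Lambda_{n'}(P^\infty(x^0))\geq awc'\qquad(x^0\in\mathcal X).
\]
\end{Lemma}
{\bf Proof:} By lemma \ref{LemWeak} and compactness, it suffices to prove strict inequality for small $m$ with the rows (\ref{rowl}) omitted.

Let $r_0$ and $r_s$ be the ratios of row $0$ and of the rows (\ref{rowm}). The multipliers of $p_s$ and $t_s$ are $r_s$ and $(r_s+r_0)/2$. Their column sums are $\gamma m$ and $2\gamma m$. Therefore
\begin{equation}
\Lambda_{n'}(P^\infty(x^0))=O(m)+\gamma m\sum_{k\geq0}\big[\omega(r_+^k/r_0^k)-\omega(r_-^k/r_0^k)\big],\label{acc}
\end{equation}
where
\[
\omega(r)=\ln\frac{(1+r)^2}{4r},\qquad0\leq\omega(r)=\omega(1/r)\leq\tfrac14\ln^2r.
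\]
We compute the limit of (\ref{acc}) as $m\to0$ by means of a differential equation.
\begin{enumerate}
\item {\bf The limiting equation.}
Let $\Gamma(y)=2/(1+e^{-y})$. For $u=(u_+,u_-)$, define
\begin{gather*}
Y_s=y_s-\frac{\alpha u_s}w,\qquad\theta(u)=\tanh\frac{\Lambda^{\rm old}-c(u_+-u_-)}{2h},\\
q_s(u)=\alpha\Gamma(Y_s)+c\,(1+s\theta(u)).
\end{gather*}
The last term is absent in case (a). Consider
\begin{equation}
\frac{du_s}{d\tau}=1-\frac1{q_s(u)},\qquad u(0)=0.\label{ode}
\end{equation}
We have $\Gamma'=\Gamma(2-\Gamma)/2\leq1/2$, so $|\Gamma(y_s)-1-\delta|\leq\epsilon$. Since $\alpha\geq1-3\delta/10$, this gives
\begin{equation}
\alpha\Gamma(y_s)\geq1+\delta/2,\qquad\Gamma(y_s)\leq3/2.\label{start}
\end{equation}
The system (\ref{ode}) is cooperative \cite{Smith}, that is, $\partial q_s/\partial u_{-s}\geq0$. Its velocity solves a linear system with nonnegative off-diagonal coefficients and is initially positive, so it stays positive. Hence the solution is global and $1<q_s<2$.

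Moreover $\alpha\Gamma(Y_s)>1-2c\geq\alpha$. So $Y_s$ decreases within $[0,y_s]$, where $\Gamma'\geq3/8$. It follows that $u$ converges and that $q_s\to1$.

In case (b), let $v=\alpha(u_+-u_-)/w$. If $v\geq9c$, then $Y_--Y_+\geq8c$. This gives $q_+-q_-\leq-3\alpha c+2c<0$, so that $v$ is decreasing. Hence $v\leq9c$ at all times, and
\begin{equation}
c(u_+-u_-)\leq12wc^2\leq\tfrac12\Lambda^{\rm old},\qquad\theta(u)\geq\tanh1>\tfrac12.\label{hold}
\end{equation}

\item {\bf The gain.}
Put $\chi(q)=\omega(q)/(1-1/q)$ for $q>1$, and $\chi(q)=0$ for $q\leq1$. We have $\omega(1)=\omega'(1)=0$ and $\omega''\geq1/2$ on $(0,1]$. So $\omega(r)/(1-r)$ has derivative at most $-1/4$ on $(0,1)$. Thus $\chi'\geq1/16$ on $(1,2]$, and also $\chi\leq\chi(2)<1$ there.

A change of variable gives
\[
\int_0^\infty\omega(q_s)\,d\tau=\frac w\alpha B_s,\qquad B_s=\int_{Y_s(\infty)}^{y_s}\chi(q_s)\,dY_s.
\]
Let $\Phi(y,z)=\int_{-\infty}^y\chi(\alpha\Gamma(Y)+z)\,dY$. In case (a), $B_s=\Phi(y_s,0)$, and (\ref{start}) gives $B_+-B_-\geq\delta c'/32$.

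In case (b), (\ref{hold}) gives $q_+\geq\alpha\Gamma(Y_+)+3c/2$ and $q_-\leq\alpha\Gamma(Y_-)+c/2$. Since $q_+\to1$, the integrand of $\Phi(y_+,3c/2)$ vanishes below $Y_+(\infty)$. Hence
\[
B_+-B_-\geq\Phi(y_+,3c/2)-\Phi(y_-,c/2)\geq\frac{\delta c}{16}-|y_+-y_-|\geq\frac{\delta c}{32}.
\]
The middle inequality uses $\alpha\Gamma\geq1$ on $[y_+-\delta,y_+]$, which follows from (\ref{start}). In both cases,
\begin{equation}
\gamma\int_0^\infty[\omega(q_+)-\omega(q_-)]\,d\tau\geq\frac{\delta^2}{320}wc'>awc'.\label{gain}
\end{equation}

\item {\bf Convergence on bounded time intervals.}
Let $m\to0$ along a sequence, while $x^0$ runs through a convergent sequence in $\mathcal X$. We use (\ref{ode}) with the values of $y_s$ and $\Lambda^{\rm old}$ at the limiting initial image. By (\ref{gain}) and compactness, it remains to show that (\ref{acc}) tends to the left side of (\ref{gain}).

Call all pixels except the new $p_\pm,t_\pm$ {\it heavy}. The estimates (\ref{unif}) hold for them uniformly in $m$. In all rows except the new rows (\ref{rowm}), the data are bounded below. So their ratios are bounded and tend to $1$ as $k\to\infty$, uniformly in $m$. The ratios $r_s\leq1/(\alpha g_s)$ are bounded too. The inequalities
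\[
p_s^{k+1}\leq\frac1\gamma,\qquad t_s^{k+1}\leq\frac1{2\gamma}+\frac{r_0^k}2t_s^k
\]
then show that $p_s^k$ and $t_s^k$ are uniformly bounded.

Fix $T>0$, and put $u_s^k=m\sum_{l<k}(1-r_s^l)$. In this step, $o(1)$ denotes a bounded quantity $e(k,m)$ such that
\[
\lim_{K\to\infty}\ \limsup_{m\to0}\ \sup_{K\leq k\leq T/m}|e(k,m)|=0.
\]
If $r$ is the ratio of the row (\ref{rowg}), one iteration changes $\ln(g_s/\bar g_s)$ by
\[
\ln\frac{w+\alpha mr_s/r}{w+\alpha m}=\frac{\alpha m}w\Big(\frac{r_s}r-1\Big)+O(m^2).
\]
Also $g_s+\bar g_s=2/r$. Summing, we obtain $g_s^k=\Gamma(y_s-\alpha u_s^k/w)+o(1)$.

In case (b), the only nonzero entries of $An$ are $\pm cm$, in the new rows (\ref{rowm}). By (\ref{defect}) and (\ref{unif}), the quantity $\Lambda_n(x^k)+c(u_+^k-u_-^k)$ varies by $O(1/K)$ over $k\geq K$. For fixed $K$, the old pixels of $x^K$ converge, as $m\to0$, to the $K$th iterate of the old system. Hence
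\[
\Lambda_n(x^k)=\Lambda^{\rm old}-c(u_+^k-u_-^k)+o(1).
\]
The old pixels of $x^k$ lie in a fixed compact set of positive images, and they solve the old equations up to $o(1)$. They are therefore within $o(1)$ of a positive solution. By (\ref{switch}), $t_s^{\rm old}=1+s\theta(u^k)+o(1)$. In both cases we conclude that
\begin{equation}
1/r_s^k=q_s(u^k)+\gamma(p_s^k+t_s^k)+o(1).\label{ratio}
\end{equation}

Choose a compact neighborhood of the curve $u([0,T])$ on which $q_\pm>1$. Suppose that $m$ is small and that $u^k$ has not yet left this neighborhood. By (\ref{ratio}), beyond a fixed index, the multipliers $r_s^k$ and $(r_s^k+r_0^k)/2$ are at most a constant less than $1$. So $p_s^k$ and $t_s^k$ decay geometrically, and
\[
u_s^{k+1}=u_s^k+m\big(1-1/q_s(u^k)+o(1)\big).
\]
This is Euler's scheme for (\ref{ode}), with errors whose sum tends to zero. The discrete Gronwall inequality gives $\max_k\|u^k-u(km)\|\to0$ up to the first exit. Hence no exit occurs for $k\leq T/m$ when $m$ is small. With $k_1=\lfloor T/m\rfloor$, it follows that
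\begin{equation}
m\sum_{k<k_1}\omega(r_s^k/r_0^k)\longrightarrow\int_0^T\omega(q_s)\,d\tau.\label{head}
\end{equation}

\item {\bf The remaining iterations.}
Let $e_T=\max_s|q_s(u(T))-1|$. Consider the following linear equations for the heavy pixels: the old system, together with
\[
g_s+\bar g_s=2,\qquad\alpha g_s+c\,t_s^{\rm old}=1.
\]
They are solvable and do not depend on $m$. By step 3, $x^{k_1}$ satisfies them up to $e_T+o(1)$ as $m\to0$. So its heavy part lies within $Ce_T+o(1)$ of a solution, where $C$ is independent of $T$. This solution is positive when $T$ is large and $m$ is small.

Extend the solution by $p_s=t_s=0$, and add $\gamma m$ to each of $o_+$ and $o_-$, which occur only in row $0$. The result is a nonnegative solution $x'$ of the enlarged system without (\ref{rowl}), and
\[
I_H(x',x^{k_1})\leq Ce_T^2+o(1).
\]
Since the ratios are bounded above, $\ln^2r_i\leq C\psi(1/r_i)$. Thus
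\[
m\,\omega(r_s^k/r_0^k)\leq\tfrac m2(\ln^2r_s^k+\ln^2r_0^k)\leq CI_A^b(x^k).
\]
By (\ref{rate}), the sum of these terms over $k\geq k_1$ is at most $Ce_T^2+o(1)$. Combining this with (\ref{head}) and letting $T\to\infty$ completes the proof. \hfill$\square$
\end{enumerate}

\noindent{\bf Proof of theorem \ref{ThBut}:} We may assume that $\delta$ is rational.
\begin{enumerate}
\item {\bf Choice of the stages.}
Let $\ell=\lceil\log_2\log_2(1/\epsilon)\rceil+2$. Choose a rational $\nu>0$ with
\[
\tfrac12\epsilon^{3/2}\leq\nu^{2^{\ell-1}}\leq\epsilon^{3/2}.
\]
Since $2^{-2^{\ell-1}}\leq\epsilon^2$, we have $1/2\leq\nu<1$ for small $\epsilon$. For $1\leq l\leq\ell$, put
\[
w_l=2^{l-\ell},\qquad c_l=\frac a{48}\,\nu^{2^{\ell-l}}.
\]
Then $c_1\leq\epsilon^{3/2}$ and $c_l\leq\gamma$. For $l\geq2$ and small $\epsilon$,
\begin{equation}
24w_lc_l^2=aw_{l-1}c_{l-1},\qquad c_l\geq\frac a{96}\epsilon^{3/4}\geq\frac{128\,\epsilon}\delta.\label{par}
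\end{equation}
Number the pixels $g_+,\bar g_+,g_-,\bar g_-$ of the first stage as $1,2,3,4$. At each stage, let $\mathcal X$ consist of the base image multiplied by $e^{\xi_j}$, where $|\xi_j|\leq\epsilon$ and $\xi_1-\xi_2-\xi_3+\xi_4\geq\epsilon^{3/2}$. Note that $|y_+-y_-|\leq4\epsilon$ always.

Apply lemma \ref{LemAmp} successively with $w=w_l$ and $c'=c_l$, using case (a) for $l=1$ and case (b) afterwards. Each time, take rational $m,\eta\leq w_l/10$, so small that the new switch has weight at most $aw_lc_l/4$. By (\ref{par}), the conclusion at one stage supplies the hypothesis at the next.

We obtain a system with $N=8\ell+2$ and $\sum_jH_j\leq12$. Its last switch $n$ satisfies
\[
\Lambda_n(P^\infty(x^0))\geq\kappa:=a^2/96\qquad(x^0\in\mathcal X).
\]

\item {\bf The output.}
Append the rows $\eta(o_++t_-)$ and $\eta(o_-+t_+)$, with $t_\pm$ from the last stage. Let $n^*$ agree with $n$, except that it equals $\pm1$ on $o_\pm$. It is a null vector for all $\eta\geq0$. For small $\eta>0$, it is a switch of weight at most $2$.

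For $\eta=0$, the columns of $o_+$ and $o_-$ coincide, so EM preserves their ratio. Thus $\Lambda_{n^*}(P^\infty(x^0))\geq\kappa-2\epsilon$. If $\epsilon<\kappa/4$, lemma \ref{LemWeak} gives a small rational $\eta>0$ for which this quantity is at least $\kappa/2$ on $\mathcal X$, and $\sum_jH_j\leq13$. By (\ref{switch}), the limit then has
\begin{equation}
o_\pm=1\pm\theta,\qquad\theta\geq\tanh(\kappa/8).\label{out}
\end{equation}

\item {\bf Proof of propositions 1--3.}
The system is invariant under the exchange of $+$ and $-$. Hence $\xi_1-\xi_2-\xi_3+\xi_4\leq-\epsilon^{3/2}$ gives (\ref{out}) with $o_+$ and $o_-$ exchanged.

The base image is symmetric, so its limit is a symmetric solution. For such a solution, (\ref{rowl}) gives $t_s=p_s=1$ in every stage. Then (\ref{rowm}) and (\ref{rowg}) give $g_s=\bar g_s=1$, and the last two rows give $o_s=1$. So this limit is $\one$.

Finally, let $B$ be the diagonal matrix of the base image. Replace $A$ by $AB$ and each image $x$ by $B^{-1}x$. This leaves all ratios and multipliers unchanged. The base image becomes $\one$, and the true image becomes $x^*=B^{-1}\one$, with $|x_j^*-1|\leq2\delta$. This proves proposition 1.

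The output pixels are not rescaled and have column sums at least $1$, while now $\sum_jH_j\leq17$. So proposition 2 holds with $c_\delta=\frac2{17}\tanh^2(\kappa/8)$.

Given the other entries of $\xi$, the values of $\xi_1$ excluded in proposition 2 lie in an interval of length $2\epsilon^{3/2}$. This proves proposition 3. \hfill$\square$
\end{enumerate}

\begin{Remark}
Unequal column sums are not the cause of the instability. Choose $H_0$ such that every $H_j/H_0$ is an integer, and split pixel $j$ into $H_j/H_0$ equal parts. For images which are constant on the parts of each pixel, the iteration is unchanged and $\MSE$ becomes the ordinary mean square error. This gives the same instability with equal column sums, at the price of a much larger $N$.
\end{Remark}

\begin{Remark}\label{smart}
SMART cannot behave in this way. Suppose that (\ref{sys}) has a positive solution, and let $u$ be the difference of the SMART limits from two initial images whose logarithms differ by at most $\epsilon$. Conservation of $\Lambda_u$ bounds the symmetric K-L distance of the limits by $\epsilon\sum_jH_j|u_j|$. Pinsker's inequality then gives $\sum_jH_j|u_j|\leq\epsilon\sum_ib_i$, for every $A$.
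\end{Remark}

In the construction, some pixels become extremely dark and later recover. The next theorem shows that extreme pixel values are unavoidable in any such example.

\begin{Theorem}\label{ThLog}
Let $\{x^k\}$ and $\{\bar x^k\}$ be classic EM sequences for the same $A$ and $b$. Suppose that all their entries lie in $[1/R,R]$, and that $\max_j|\ln(x_j^0/\bar x_j^0)|\leq\epsilon\leq1/2$. Then
\[
\MSE\big(P^\infty(x^0),P^\infty(\bar x^0)\big)\leq\frac{C_R}{\ln(1/\epsilon)},
\]
where $C_R$ depends only on $R$.
\end{Theorem}
{\bf Proof:} Scale $A$ and $b$ together so that $\sum_jH_j=1$. The difference $u=P^\infty(x^0)-P^\infty(\bar x^0)$ lies in $\ker A$, and $|u_j|\leq R$. By lemma \ref{LemNull} and (\ref{rate}), $\Lambda_u$ changes by at most $C_R/(k+1)$ along either sequence after iteration $k$.

Each $f_j$ is order reversing and homogeneous of degree $-1$. Hence $|\ln(x_j^k/\bar x_j^k)|\leq2^k\epsilon$. Therefore
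\[
\frac1R\sum_jH_ju_j^2\leq\Lambda_u(P^\infty(x^0))-\Lambda_u(P^\infty(\bar x^0))\leq R\,2^k\epsilon+\frac{C_R}{k+1}.
\]
Take $k=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. \hfill$\square$

\section{Consequences for Superiorization}\label{sup}
{\bf A fixed problem.}
Let $\phi$ be a finite convex function, such as TV or a wavelet $l^1$-norm. Consider a superiorized run with the same data and initial image as the classic run. The iterates lie in a fixed bounded set, on which $\phi$ is Lipschitz. Theorem \ref{ThLip} gives
\[
\sup_k|\phi(x^k)-\phi(\bar x^k)|\leq C\sum_k\beta_k\|v^k\|,
\]
however the directions are chosen, provided that positivity is kept. In this sense the total step length bounds the strength of regularization.

This applies to algorithm 2 of \cite{LZ}. That algorithm decreases $I_A^b$ at every accepted step and never increases $\beta_k$. It multiplies $\beta_k$ by a fixed $\gamma_0\in(0,1)$ whenever the relative decrease of $I_A^b$ is below a threshold $Q_1$. If $I_{\min}>0$, at most $Q_1^{-1}\ln(I_A^b(x^0)/I_{\min})$ steps reach the threshold. Hence
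\[
\sum_k\beta_k\leq\beta_0\Big(\frac1{1-\gamma_0}+\frac1{Q_1}\ln\frac{I_A^b(x^0)}{I_{\min}}\Big).
\]
The directions are bounded, and the positivity correction used in \cite{LZ} only shortens the steps. So all iterates stay within $O(\beta_0)$ of the classic ones.

\medskip\noindent
{\bf All problems.}
The step lengths alone give no such information. Take the system of section \ref{inst} before the final rescaling, and start from the base image. Arrange the pixels in a line, with the first $g_+$ between two pixels of value $1$, and let $TV(x)=\sum_j|x_{j+1}-x_j|$. The classic EM algorithm converges to the constant true image, whose TV is $0$.

Now lower that one pixel by $\beta_0=\epsilon/2$, and take $\beta_k=0$ afterwards. This step reduces TV. Its logarithmic size lies between $\epsilon^{3/2}$ and $\epsilon$ for small $\epsilon$. By the mirror image of (\ref{out}), the new limit has
\[
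TV\geq|o_+-o_-|\geq2\tanh(\kappa/8),
\]
which is independent of $\epsilon$. In particular, on these systems the constant in (\ref{lip}) is at least a fixed multiple of $1/\epsilon\geq2^{2^{(N-26)/8}}$.

\section{Conclusions and Discussions}\label{disc}
On every fixed emission problem, the EM iterates respond at most linearly to superiorization steps, data errors and changes of the initial image, uniformly in the iteration number. Over all problems, the limit has no common modulus of continuity in the initial image. This remains true for exact data, a uniform initial image and a true image of arbitrarily low contrast. A modulus independent of the system returns when the iterates stay in a fixed positive range.

The unstable matrices are constructed for the purpose. They are not discretizations of the attenuated Radon transform, the constant $c_\delta$ is very small, and the effect takes very many iterations to appear. They show that a useful bound for the constant in theorem \ref{ThLip} must use the geometry of the scanner or information about the iterates. Finding such a bound for SPECT remains open. We also do not know whether a H\"older estimate uniform in $A$ holds for a fixed number of pixels, or whether the logarithm in theorem \ref{ThLog} can be replaced by a power.

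\end{document}
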